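# Worst-Case Primal Accuracy of the Iterates of Maximal Violating Pair SMO

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the square root loss in the dual-to-primal bound of Scovel, Hush and Steinwart is incurred by sequential minimal optimization (SMO) with the maximal violating pair. Consider a support vector machine with $n\ge17$ equally weighted examples of norm at most $R$ and regularization parameter $\gamma\ge R^2/n$. The worst primal error of an iterate preceded by at least $T\ge n^{3/2}$ unclipped steps has exact order $(R^2/\gamma)\,n^{-1/4}T^{-1/2}$, although its dual error is $O(R^2/(\gamma T))$. If the examples are at least $\Delta R$ apart, the primal error is $O((R^2/\gamma)\Delta^{-1/3}T^{-2/3})$. This order is attained for small $\Delta$ and large $T$, with $n$ growing with $T$. The lower bounds come from runs that start at zero and break ties by index, and they also hold for second order working set selection.

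**Keywords** Lagrangian duality · Approximate solutions · Support vector machines · Decomposition methods · Lower bounds

## 1 Introduction

Support vector machines (SVMs) are usually trained through their Lagrangian dual, while their statistical analysis refers to the primal problem. One therefore needs to know the primal accuracy of the points that a dual method produces. Scovel, Hush and Steinwart [1] showed that an $\epsilon$-maximizer of the dual gives an $O(\sqrt\epsilon)$-minimizer of the primal once the offset is chosen by linear programming, and such a bound was used in [2] to obtain run time guarantees. Cotter et al. [3, Lemma E.1] gave an example in which an accurate dual point yields a useless primal point, with a regularization parameter tied to $\epsilon$. On the other hand, List et al. [4] showed that common stopping criteria bound the primal error with no square root. These results leave open how large the loss is along the iterates of a solver. This matters whenever a run is ended by an iteration budget, a time limit, or a test on the dual value.

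We answer the question for SMO [5] with the maximal violating pair [6]. Dual rates for methods of this type are studied in [8, 9]. For randomized dual coordinate ascent on the SVM without offset, primal rates free of the square root are known for averaged or randomly chosen iterates [10]. Last iterate bounds for randomized coordinate descent on unconstrained quadratics appear in [11]. For a general SMO iterate, we know of no worst-case primal rate better than the one obtained by taking the square root of a dual rate, and of no example showing that this square root is needed.

Let $\kappa=R^2/\gamma$, where $R$ bounds the norms of the examples and $\gamma$ is the regularization parameter. A step clipped by the box constraints can make arbitrarily little progress [9], so we count unclipped steps, as is done for Frank–Wolfe variants in [12]. After $T$ such steps the dual error is $O(\kappa/T)$, and the square root bound gives primal error $O(\kappa T^{-1/2})$. For $n\ge17$ equal weights, $\kappa\le n$ and $T\ge n^{3/2}$, we prove that the true worst case has order
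$$\kappa\,n^{-1/4}T^{-1/2}.$$
Thus SMO attains the exponent of [1] already on 17 examples, but the bound improves by exactly the factor $n^{-1/4}$. For examples at least $\Delta R$ apart, the exponent itself improves to $2/3$. This is sharp for small $\Delta$ when $n$ may grow with $T$. The constants in our lower bounds are very small, so these bounds concern orders of growth.

Section 2 states the results and proves the upper bounds. The tool is the Pasch–Hausdorff envelope [13, Example 9.11] of the dual criterion, which resembles the $K$-functionals used for greedy approximation in [14]. We show that certain majorants of this envelope are preserved by every SMO step. Section 3 constructs the matching examples. Section 4 treats equal weights, the second order rule of Fan et al. [7], and a damped step that removes the loss at a logarithmic cost in unclipped steps.

## 2 Main Results

We first fix the terminology. Let $z_1,\dots,z_n$ be points of a Hilbert space with $\|z_i\|\le R$, and let $y_i\in\{-1,1\}$, with both labels occurring. Let $\gamma>0$ and let $u_i>0$ be weights with sum 1. Put
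$$\kappa:=R^2/\gamma,\qquad S:=\max_i u_i .$$
After the slack variables are eliminated, the primal problem of [1, Example 3.1] is to minimize
$$P(\psi,\eta):=\gamma\|\psi\|^2+\sum_{i=1}^n u_i\max\{0,\,1-y_i(\langle\psi,z_i\rangle+\eta)\}.$$
Let $\nu$ be its optimal value. We write the multipliers in the signed form $\beta_i=y_i\lambda_i$ and define
$$F:=\Big\{\beta\in\mathbb R^n:\ 0\le y_i\beta_i\le u_i,\ \sum_i\beta_i=0\Big\},$$
$$\psi(\beta):=\frac1{2\gamma}\sum_i\beta_iz_i,\qquad g(\beta):=\sum_iy_i\beta_i-\gamma\|\psi(\beta)\|^2 .$$
The dual problem is to maximize $g$ on $F$, and its value is also $\nu$. The dual and primal errors of $\beta\in F$ are
$$\epsilon_D(\beta):=\nu-g(\beta),\qquad \epsilon_P(\beta):=\min_{\eta\in\mathbb R}P(\psi(\beta),\eta)-\nu .$$
So $\epsilon_P$ is the accuracy of the primal point constructed in [1] when its linear program is solved exactly.

The gradient $G=G(\beta)$ of $g$ has entries $G_i=y_i-\langle\psi(\beta),z_i\rangle$. Let $I_+$ and $I_-$ be the sets of indices $i$ for which $\beta_i$ can be increased, respectively decreased, within its interval. The maximal violation of the Kuhn–Tucker conditions is
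$$v(\beta):=\max\Big\{0,\ \max_{i\in I_+}G_i-\min_{j\in I_-}G_j\Big\}.$$

A *run of SMO* is a sequence $\beta^0,\beta^1,\dots$ in $F$ obtained as follows. If $v=v(\beta^t)=0$, the run stops. Otherwise, choose a maximizer $i$ of $G$ on $I_+$ and a minimizer $j$ of $G$ on $I_-$, and put $\beta^{t+1}=\beta^t+m(e_i-e_j)$, where $m>0$ maximizes $g$ subject to feasibility. The step is *free*, or unclipped, if $m\|z_i-z_j\|^2=2\gamma v$. The *standard run* starts at $\beta^0=0$ and always takes the first maximizer $i$ and the last minimizer $j$.

**Theorem 2.1** *Consider any run of SMO and let $T\ge1$. Suppose that at least $T$ of the first $t$ steps are free or, more generally, that*
$$v(\beta^s)\le 4\kappa/T\quad\text{for some } s\le t. \tag{1}$$
*Then $\epsilon_D(\beta^t)\le2\kappa/T$ and the following hold:*

(i) $\epsilon_P(\beta^t)\le3\kappa\max\{S^{1/4}T^{-1/2},\,T^{-2/3}\}$.

(ii) *If $\|z_i-z_j\|\ge\Delta R>0$ for all $i\ne j$, then* $\epsilon_P(\beta^t)\le3\kappa\,\Delta^{-1/3}T^{-2/3}$.

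(iii) *If $T\ge1/S$, then* $\epsilon_P(\beta^t)\le\kappa S\,(4+\ln(1/S))$.

**Theorem 2.2** *Let $R,\gamma>0$ and $c_0:=10^{-17}$. In each case below there are an equally weighted data set of norm at most $R$ and an index $t$ such that at least $T$ of the first $t$ steps of the standard run are free and the stated inequality holds.*

(i) *If $n\ge17$, $T\ge n^{3/2}$ and $\kappa n^{-1/4}T^{-1/2}\le1$, the data set has $n$ examples and*
$$\epsilon_P(\beta^t)\ge c_0\,\kappa\,n^{-1/4}T^{-1/2}.$$

(ii) *If $0<\Delta\le10^{-9}$, $T\ge\Delta^{-2}$ and $\kappa\Delta^{-1/3}T^{-2/3}\le1$, the data set has $O((\Delta^2T)^{2/3})$ examples, at mutual distances at least $\Delta R$, and*
$$\epsilon_P(\beta^t)\ge c_0\,\kappa\,\Delta^{-1/3}T^{-2/3}.$$

*Remark 2.1* Fix $n\ge17$ and $\kappa$, and let $T\to\infty$ in Theorem 2.2(i). It follows that no bound $o(\sqrt\epsilon)$, uniform in the data, holds for the primal error of those SMO iterates that are $\epsilon$-maximizers of the dual. Since $t\ge T$, no uniform bound $o(t^{-1/2})$ holds for the $t$-th iterate either, with all steps counted.

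*Remark 2.2* At the time $s$ in (1), the primal error is at most $2\kappa/T$, by (2) and (5) below. This is the phenomenon described in [4]. The two theorems measure how much of that accuracy can be lost when the solver keeps running.

To prove Theorem 2.1 we use the norm $|\beta|:=\frac12\sum_i|\beta_i|$, in which a step has length $m\le S$. Let $\beta,\beta'\in F$ and $d=\beta'-\beta$. The positive and negative parts of $d$ are supported in $I_+$ and $I_-$, and each has mass $|d|$. Hence
$$|d|\le\tfrac12,\qquad\langle G,d\rangle\le v(\beta)|d| . \tag{2}$$
Since $g(\beta')-g(\beta)=\langle G,d\rangle-\|\sum_id_iz_i\|^2/(4\gamma)$, we also have
$$\langle G,d\rangle-\kappa|d|^2\le g(\beta')-g(\beta)\le\langle G,d\rangle . \tag{3}$$
In particular $\epsilon_D\le v/2$. Every SMO step satisfies $m\|z_i-z_j\|^2\le2\gamma v$, and therefore
$$g(\beta^{t+1})-g(\beta^t)\ge m\max\{v/2,\ v-\kappa m\}. \tag{4}$$

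The first lemma is the usual descent argument.

**Lemma 2.1** *If at least $T$ of the first $t$ steps are free, then (1) holds.*

*Proof* We may assume that $T$ is an integer. A free step has $m\ge v/(2\kappa)$, so it gains at least $v^2/(4\kappa)\ge\epsilon_D^2/\kappa$. Thus $\epsilon_D\le\kappa$ just before the first free step, and each free step raises $1/\epsilon_D$ by at least $1/\kappa$. Just before free step number $\lfloor T/2\rfloor+1$ we therefore have $\epsilon_D\le2\kappa/T$. At least $T/2$ free steps remain, so one of them has $v^2/(4\kappa)\le4\kappa/T^2$. □

For $r\ge0$ define
$$\Phi_\beta(r):=\max_{\beta'\in F}\{g(\beta')-g(\beta)-r|\beta'-\beta|\}.$$
This function is nonnegative, convex and nonincreasing, and $\Phi_\beta(0)=\epsilon_D(\beta)$. The identity in the next lemma is known, see [4]. The case $r=0$ of the inequality is the square root bound, in a form close to [12, Theorem 2].

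**Lemma 2.2** *For all $\beta\in F$ and $r\ge0$, we have*
$$\epsilon_P(\beta)+\epsilon_D(\beta)=\max_{\beta'\in F}\langle G,\beta'-\beta\rangle, \tag{5}$$
$$\epsilon_P(\beta)\le r/2+\sqrt{\kappa\,\Phi_\beta(r)} . \tag{6}$$

*Proof* We have $g(\beta)=\gamma\|\psi(\beta)\|^2+\langle G,\beta\rangle$. Writing each hinge term as a maximum gives
$$P(\psi(\beta),\eta)-g(\beta)=\max_{0\le y_i\beta_i'\le u_i}\Big\{\langle G,\beta'-\beta\rangle-\eta\sum_i\beta_i'\Big\}.$$
Minimizing over $\eta$ yields (5) by linear programming duality.

Let $\bar\beta$ attain the maximum in (5). Testing $\beta+\theta(\bar\beta-\beta)$ and using (2) and (3), we obtain
$$\Phi_\beta(r)\ge\theta(\epsilon_P+\epsilon_D-r/2)-\kappa\theta^2/4,\qquad0\le\theta\le1 .$$
The choice $r=0$, $\theta=1$ shows that $\epsilon_P\le\kappa/4$. If $\epsilon_P>r/2$, we may therefore take $\theta=2(\epsilon_P-r/2)/\kappa$, which gives $\Phi_\beta(r)\ge(\epsilon_P-r/2)^2/\kappa$. □

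For $r>0$ a step can increase $\Phi_\beta(r)$. The following lemma identifies majorants that it cannot cross.

**Lemma 2.3** *Let $\beta,\beta'\in F$, $m=|\beta'-\beta|$ and $0<\omega<v=v(\beta)$, and suppose that $g(\beta')-g(\beta)\ge m\omega$. Let $M$ be convex and differentiable on $(0,\infty)$, with*
$$m\le M'(\omega)+\frac{M(\omega)}{v-\omega},\qquad m(v-\omega)\le\inf_{r\ge v}M(r). \tag{7}$$
*Then $\Phi_\beta\le M$ on $(0,\infty)$ implies $\Phi_{\beta'}\le M$ on $(0,\infty)$.*

*Proof* By (2) and (3),
$$\Phi_\beta(r)\le\tfrac12\max\{0,\,v(\beta)-r\}, \tag{8}$$
so $\Phi_\beta(v)=0$. The triangle inequality gives
$$\Phi_{\beta'}(r)\le\Phi_\beta(r)+m(r-\omega),$$
which settles the case $r\le\omega$. For $\omega\le r\le v$, the convexity of $\Phi_\beta$, the first condition in (7) and the convexity of $M$ give
$$\Phi_{\beta'}(r)\le M(\omega)\frac{v-r}{v-\omega}+m(r-\omega)\le M(\omega)+(r-\omega)M'(\omega)\le M(r).$$
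For $r\ge v$, we have $\Phi_{\beta'}(r)\le\Phi_{\beta'}(v)\le m(v-\omega)\le M(r)$. □

*Proof of Theorem 2.1* By Lemma 2.1 we may assume (1). The dual bound follows from $\epsilon_D(\beta^t)\le\epsilon_D(\beta^s)\le v(\beta^s)/2$. Put $C:=2\kappa^2/T^2$. By (1) and (8), $\Phi_{\beta^s}(r)\le C/r$. In each case we give a majorant $M\ge\Phi_{\beta^s}$ that satisfies (7) at every step, for a value of $\omega$ permitted by (4). Lemma 2.3 then yields $\Phi_{\beta^t}\le M$, and we apply (6).

For (i), let $\bar S:=\max\{S,T^{-2/3}\}$ and take
$$\omega=\frac v2,\qquad M(r)=\frac Cr+\frac{\bar Sr}2 .$$
Then $M'(\omega)+M(\omega)/\omega=\bar S\ge m$, and $mv/2\le\bar Sr/2$ for $r\ge v$. With $r=2\kappa/(T\bar S^{1/2})$ we obtain
$$\epsilon_P(\beta^t)\le\frac{\kappa}{T\bar S^{1/2}}+\sqrt2\,\kappa\bar S^{1/4}T^{-1/2}\le3\kappa\bar S^{1/4}T^{-1/2}.$$

For (ii), every step has $m\le2v/(\kappa\Delta^2)$. Take
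$$\omega=\frac v2,\qquad M(r)=\frac Cr+\frac{4r^2}{3\kappa\Delta^2}.$$
Then $M'(\omega)+M(\omega)/\omega=2v/(\kappa\Delta^2)\ge m$, and $mv/2\le v^2/(\kappa\Delta^2)\le M(r)$ for $r\ge v$. Choose $r=\kappa(\Delta/T)^{2/3}$. Since $\Delta\le2$, (6) gives
$$\epsilon_P(\beta^t)\le\big(1+\sqrt{10/3}\,\big)\kappa\Delta^{-1/3}T^{-2/3}.$$

For (iii), take
$$\omega=\max\{v/2,\,v-\kappa S\},\qquad M(r)=\frac{\kappa S}2\exp\Big(4-\frac r{\kappa S}\Big)+\kappa S^2 .$$
Since $v(\beta^s)\le4\kappa S$, (8) gives $\Phi_{\beta^s}\le M$. Both conditions in (7) follow from $m\le S$, $v-\omega\le\kappa S$, $M\ge\kappa S^2$ and the identity $M'+M/(\kappa S)=S$. At $r=\kappa S(4+\ln(1/S))$ we have $M(r)=\frac32\kappa S^2$, and (6) completes the proof. □

## 3 Lower Bounds

We first construct a quadratic on a cube and analyze greedy coordinate descent on it. We then embed this process in the standard run of SMO.

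Fix an integer $L\ge1$ and $0<a\le10^{-16}$. Put $\Lambda:=3L\sqrt a$ and $a_L:=a/\sqrt L$, and for $k=1,\dots,L$ define
$$\zeta_k:=k^{-1/10},\qquad\theta_k:=\frac{1-\zeta_k}k,\qquad\tau_k:=\sqrt a\,\zeta_k^2,$$
$$a_{k-1}:=a_k\Big(1+\frac{(1-\zeta_k)^2}{2k}\Big),\qquad\mu_k:=\frac{(1-\zeta_k)a_k}{2\tau_k}.$$
Note that $\theta_1=0$ and $a_L\le\dots\le a_1=a_0$. We also set $\zeta_0:=1$ and $\tau_0:=\sqrt a$. For $k\ge1$ the definitions give
$$a_k-\tau_k\mu_k=\tfrac12(1+\zeta_k)a_k,\qquad a_k+\theta_k\tau_k\mu_k=a_{k-1}\le(1+\zeta_k/2)a_k . \tag{9}$$
Using $1+1/(2k)\le\sqrt{k/(k-1)}$ for $k\ge2$, and comparing sums with integrals, we find
$$a_k\le\frac a{\sqrt k},\qquad\mu_k\le\frac{\tau_k\zeta_k}2,\qquad\sum_{j>k}\theta_j\tau_j\le5\tau_k,\qquad\sum_{j>k}\theta_j^2\tau_j^2\le\tau_k^2 . \tag{10}$$
Moreover, $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, so
$$\ln\frac{a_0}{a_L}\ge\sum_{k=1}^L\Big(\frac1{2k}-k^{-11/10}-\frac1{8k^2}\Big)\ge\frac12\ln L-12 .$$
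That is,
$$a_0\ge a\exp(-12). \tag{11}$$

Let $N:=4L+1$. We name the coordinates of $x\in[0,1]^N$, in this order,
$$h_1,\dots,h_L,\ \ c_1,\dots,c_L,\ \ \xi,\ \ p_1,q_1,\dots,p_L,q_L,$$
and call $(p_k,q_k)$ *block* $k$. Put $A_k:=p_k+q_k$ and
$$\rho_k:=\tau_k\Big(A_k-\theta_k\Big(\xi+\sum_{j<k}A_j\Big)\Big)-c_k,\qquad\ell(x):=a_L\Big(\xi+\sum_kA_k\Big)-\sum_k\mu_kc_k .$$
The quadratic is
$$f(x):=\frac12\sum_k(p_k-q_k)^2+\frac12\sum_k\rho_k^2+\frac12\Big(\sqrt a\,\xi-\sum_kh_k\Big)^2+\frac{(\Lambda-\ell(x))^2}{2\Lambda}.$$
Since it is a sum of squares, we can write
$$f(x)=\frac12\Big\|\sqrt\Lambda\,w_0+\sum_{i=1}^Nx_iw_i\Big\|^2,\qquad\|w_0\|=1,\qquad\langle w_0,w_i\rangle=-\frac{b_i}{\sqrt\Lambda}, \tag{12}$$
where $b_i$ is the coefficient of $x_i$ in $\ell$. By (10) and $a_L^2/\Lambda\le\tau_L^2$, the number $\|w_i\|^2$ lies in $[1,1+3\tau_k^2]$ for the coordinates of block $k$, in $[a,3a]$ for $\xi$, and in $[1,2]$ for the other coordinates.

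We call $s_i:=-\partial f/\partial x_i$ the *slope* of coordinate $i$. Its *violation* is $|s_i|$ if $x_i$ can move in the direction of $s_i$ within $[0,1]$, and zero otherwise. A *greedy run* starts at $x=0$ and repeatedly minimizes $f$ over a coordinate of largest violation. We impose one rule on ties: a coordinate is not increased if a later coordinate with positive slope has the same violation. A step is *free* if the slope of the selected coordinate vanishes after it.

The mechanism is as follows. The blocks move in the order $L,\dots,1$, each in a zigzag. During a zigzag the violation of a block is twice its mean slope. The block can therefore give up almost half of its slope to the term $\rho_k$ and still take precedence over the waiting blocks, whose slopes this term raises. The coordinate $c_k$ keeps $\rho_k$ nearly constant afterwards. Finally, one long step in $\xi$ gives all the coordinates $h_k$ a large slope.

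**Lemma 3.1** *Every greedy run selects $\xi$ after finitely many steps, of which at least $L^{3/2}/(6a)$ are free. Until then, all slopes have absolute value at most $3\sqrt a$. Just after the first step in $\xi$, every $h_k$ equals zero and has slope at least $10^{-6}\sqrt a$.*

*Proof* Put $\sigma:=1-\ell(x)/\Lambda$. Along the run we have $f(x)\le f(0)=\Lambda/2$ and $\ell(x)\le3a\sqrt L$. Hence
$$1-\tau_L\le\sigma\le1 .$$
Define
$$B_j:=\sigma a_L+\sum_{i>j}\theta_i\tau_i\rho_i,\qquad\bar s_j:=B_j-\tau_j\rho_j,\qquad d_j:=\rho_j-\sigma\mu_j .$$
While $\xi=0$ and $h=0$, the slopes of $p_j,q_j,c_j,\xi,h_j$ are, respectively,
$$\bar s_j-(p_j-q_j),\qquad\bar s_j+(p_j-q_j),\qquad d_j,\qquad B_0,\qquad0 .$$

Let $D_j:=|p_j-q_j|$. Let $k$ be the largest index with $\max\{p_k,q_k\}<1$, and let $k=0$ if there is none. We prove by induction that the following properties hold until $\xi$ is selected:

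(a) $\xi=0$, $h=0$, and $A_j=0$ for $j<k$.

(b) $c_j\le\tau_jA_j$ and $D_j\le1.1\,a_j$ for all $j$.

(c) If $k\ge1$ and $A_k>0$, then $D_k\ge(1/2+\zeta_k/4)a_k$.

They hold at $x=0$. Assume them at the current point, and let $v$ be the largest violation there.

We begin by estimating the slopes. For $j<k$ we have $\rho_j=0$. Since every $c_j<1$, we have $d_j\le v$ for all $j$. If $k\ge1$, it follows from (a) and (b) that $0\le\rho_k\le\mu_k+v$.

Now let $j>k$. If $c_j>0$, then $d_j\ge-v$. If $c_j=0$, then
$$A_j=2-D_j\ge2-\zeta_j,\qquad\theta_j\sum_{i<j}A_i\le2(1-\zeta_j),$$
so $\rho_j\ge\tau_j\zeta_j\ge\mu_j$ and $d_j\ge0$. Thus $|d_j|\le v$ and $-v\le\rho_j\le\mu_j+v$ for all $j>k$.

By (9), $B_j=\sigma a_j+\sum_{i>j}\theta_i\tau_id_i$. Hence (10) gives
$$|B_j-a_j|\le\tau_j(a_j+5v),\qquad j\ge k,$$
where the case $j=0$ coincides with $j=1$. Put $E:=\tau_k(a_k+6v)$. Using (9) again, we obtain
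$$\tfrac12(1+\zeta_j)a_j-E\le\bar s_j\le a_j+E,\qquad j\ge\max\{k,1\}. \tag{13}$$
Call $\xi$ and the coordinates of the blocks $j<k$ *waiting*. They all have slope $B_0$, which equals $B_k+\theta_k\tau_k\rho_k$ when $k\ge1$. Therefore
$$a_k-E\le B_0\le(1+\zeta_k/2)a_k+E . \tag{14}$$
Since $v\ge B_0$ and $\tau_k\le10^{-8}$, we conclude that
$$v\ge0.9\,a_k . \tag{15}$$

Next we examine the step. No $h_j$ is selected, since its slope is zero. Decreasing some $c_j$ preserves (a)–(c). If $c_j$ is increased, its slope afterwards is nonnegative. Then $\rho_j\ge0$, so $c_j\le\tau_jA_j$, and (a)–(c) are again preserved.

Suppose that the selected coordinate is $\xi$ or belongs to a block. By (b), (13) and (14), we have $v\le2.1\,a_k+E$. Consequently,
$$v\le3a_k,\qquad E\le19\,\tau_ka_k\le\zeta_ka_k/100 . \tag{16}$$
The same estimates show that all these coordinates have slope at least $-0.61\,a_k$. By (15), the selected coordinate is therefore increased. If it belongs to a block $j>k$, its partner equals 1. Then $D_j$ decreases and $A_j$ increases, so (a)–(c) persist.

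We claim that no waiting coordinate is selected when $k\ge1$. If $A_k=0$, then $\rho_k=0$, so $q_k$ also has slope $B_0$ and the rule on ties applies. If $A_k>0$, then by (c), (13), (14) and (16) the smaller coordinate of block $k$ has slope
$$\bar s_k+D_k\ge(1+3\zeta_k/4)a_k-E>(1+\zeta_k/2)a_k+E\ge B_0 .$$
This proves the claim.

It remains to treat a step in block $k$. The selected coordinate, say $x_i$, is the smaller of the two unless both are zero, and $v=\bar s_k+D_k$. An unclipped step has length $v/\|w_i\|^2$ and leaves $x_i$ ahead of its partner by
$$D':=v/\|w_i\|^2-D_k\in[\bar s_k-3\tau_k^2v,\ \bar s_k].$$
By (13) and (16),
$$(1/2+\zeta_k/4)a_k\le D'\le1.1\,a_k .$$
If $x_i$ stays below 1, the step is free and (a)–(c) persist. If $x_i$ reaches 1, the new difference is at most $D'$ and $k$ decreases by one. Then (a) and (b) hold, and (c) is vacuous. This completes the induction and shows that $\xi$ can be selected only when $k=0$.

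By (15), every free step before the selection of $\xi$ lowers $f\ge0$ by at least $(0.9\,a_L)^2/4$, so there are finitely many of them. A sequence of consecutive clipped steps only sets coordinates to 0 or 1. It stays in a finite set and strictly lowers $f$, so it is finite too. Since $v>0$, the run does not stop, and hence $\xi$ is eventually selected.

By (16), block $k$ needs at least $1/(3a_k)$ steps before one of its coordinates reaches 1, and all but the last are free. The number of free steps is therefore at least
$$\sum_{k=1}^L\Big(\frac1{3a_k}-1\Big)\ge\sum_{k=1}^L\frac{\sqrt k}{4a}\ge\frac{L^{3/2}}{6a}.$$

Properties (a) and (b) give $|\rho_j|\le2\tau_j$. By (10), it follows that $|d_j|\le3\sqrt a$, $|B_j|\le11a$ and $|\bar s_j|+D_j\le15a$. This proves the bound on the slopes. Finally, by (11) and (15), the step in $\xi$ ends at
$$\xi\ge\min\{1,\ 0.9\,a_0/(3a)\}\ge10^{-6},$$
and each $h_j$ then has slope $\sqrt a\,\xi$. □

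We now realize a greedy run within an SVM.

**Lemma 3.2** *Suppose that $14L+3\le n\le31L$ and $\kappa\sqrt a\le n/2$. Then there are $n$ equally weighted examples of norm at most $R$, at mutual distances at least $R\sqrt a/4$, and an index $t$ with the following properties. At least $L^{3/2}/(6a)$ of the first $t$ steps of the standard run are free, and*
$$\epsilon_P(\beta^t)\ge10^{-9}\,\kappa\sqrt a/n .$$

*Proof* For $i=1,\dots,N+L$, choose vectors $o_i$ of length 3 and $o_i'$ of length $\sqrt a$, all orthogonal to each other and to $w_0,\dots,w_N$. Put $\alpha:=\sqrt\Lambda/L$, so that $L\alpha^2=3\sqrt a$. Define
$$Z_i:=o_i-w_i,\qquad Z_i^*:=o_i+w_i,\qquad Z_i':=Z_i+o_i',\qquad1\le i\le N,$$
$$Z_i:=o_i-\alpha w_0,\qquad Z_i':=Z_i+o_i'-2\alpha w_0,\qquad N<i\le N+L .$$
These are $14L+3$ points. We complete them to $n$ points by *padding points* of length 3 in new orthogonal directions. The points $Z_i'$ get the label $-1$, and all others get $+1$. We order the points as
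$$Z_1,\dots,Z_{N+L},\ \text{padding},\ Z_{N+L}',\dots,Z_1',\ Z_N^*,\dots,Z_1^* .$$
All norms are at most 4 and all distances are at least $\sqrt a$. The examples are these points multiplied by $R/4$.

We index the entries of $\beta$ and $G$ by the points. With $\chi:=\kappa/(16n)$ and $V:=\frac n2\sum_Z\beta_ZZ$, we have
$$G_Z=y_Z-\chi\langle V,Z\rangle,\qquad g(\beta)=\sum_Zy_Z\beta_Z-\frac\chi n\|V\|^2,\qquad10\chi\sqrt a\le\frac12 . \tag{17}$$

We first show that, for $i=1,\dots,N+L$, step $i$ selects the pair $(Z_i,Z_i')$ and has length $1/n$. After $i\ge0$ such steps,
$$V=\max\{0,i-N\}\,\alpha w_0-\frac12\sum_{j\le i}o_j' .$$
Since $|b_j|\le\sqrt a$, each of these vectors satisfies $|\langle V,Z\rangle|\le10\sqrt a$ for every point $Z$. By (17), $|G_Z-y_Z|\le1/2$. For $i<N+L$, the next pair therefore consists of an unused positive point and an unused negative point.

If $i\le N$, all unused points have $G_Z=y_Z$. If $i>N$, the unused points $Z_j$ have $G=1+\chi(i-N)\alpha^2$, the points $Z_j^*$ have $G=1+\chi(i-N)b_j/L$, and the padding points have $G=1$. The first of these values is the largest, since $b_j\le a_L<L\alpha^2$. The unused negative points again have a common value. In both cases the ordering selects $(Z_{i+1},Z_{i+1}')$. At step length $1/n$ the derivative of $g$ along this pair is still at least 1, so the full step is taken.

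For $x\in[0,1]^N$, let $\beta(x)$ be obtained from $\beta^{N+L}$ by assigning $x_i/n$ to $Z_i^*$ and $(1-x_i)/n$ to $Z_i$, for $i\le N$. Then $\beta(0)=\beta^{N+L}$, and at $\beta(x)$ we have
$$V=\sqrt\Lambda\,w_0+\sum_ix_iw_i-\frac12\sum_jo_j' .$$
By (12) and (17),
$$g(\beta(x))=\text{const}-\frac{2\chi}nf(x),\qquad G_{Z_i^*}=1+\chi s_i,\qquad G_{Z_i}=1-\chi s_i\quad(i\le N). \tag{18}$$

Suppose that $x$ is a point of a greedy run before the first step in $\xi$, with largest violation $v>0$. The points not covered by (18) are of three kinds. The padding points belong only to $I_+$ and have $G=1$. The points $Z_i$ with $i>N$ belong only to $I_-$ and have $G=1+3\chi\sqrt a\,\sigma>1$. The negative points belong only to $I_+$. They satisfy $|\langle V,Z_i'\rangle|\le10\sqrt a$, by the slope bound of Lemma 3.1 and $0<\sigma\le1$, so they have $G\le-1/2$.

Consequently, $\max_{I_+}G=1+\chi v$. This value is attained at $Z_i^*$ for the coordinates of violation $v$ with positive slope, and at $Z_i$ for those with negative slope. Likewise $\min_{I_-}G=1-\chi v$, and the minimizers are obtained from the maximizers by exchanging $Z_i$ and $Z_i^*$. These two points have positions $i$ and $n+1-i$. The first maximizer and the last minimizer therefore belong to the same coordinate $i$, and this choice respects our rule on ties. By (18), the SMO step is the greedy step in $x_i$, and one is free exactly when the other is.

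By induction, the standard run follows a greedy run up to and including the first step in $\xi$. Let $\beta^t$ be the resulting point. Lemma 3.1 gives the number of free steps. In (5), take for $\beta'$ the point obtained by setting every $h_k$ to 1. Lemma 3.1 and (18) give
$$\epsilon_P(\beta^t)+\epsilon_D(\beta^t)\ge\frac{2\chi L}n\,10^{-6}\sqrt a .$$
At $x=0$ the slopes are the numbers $b_i$, so $v(\beta(0))=2\chi a_L$. Hence $\epsilon_D(\beta^t)\le\chi a_L\le\chi a$. Since $n\le31L$ and $\sqrt a\le10^{-8}$, we conclude that
$$\epsilon_P(\beta^t)\ge\chi\sqrt a\,\Big(\frac{2\cdot10^{-6}}{31}-10^{-8}\Big)\ge10^{-9}\,\frac{\kappa\sqrt a}n .\qquad\square$$

*Proof of Theorem 2.2* For (i), take
$$L=\lfloor(n-3)/14\rfloor,\qquad a=10^{-16}n^{3/2}/T .$$
Then $14L+3\le n\le31L$, $L^{3/2}/(6a)\ge T$, and
$$\kappa\sqrt a/n=10^{-8}\kappa n^{-1/4}T^{-1/2}\le1/2 .$$

For (ii), take
$$a=16\Delta^2,\qquad L=\lceil25(\Delta^2T)^{2/3}\rceil,\qquad n=17L .$$
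Then $L\le26(\Delta^2T)^{2/3}$ and $L^{3/2}/(6a)\ge125T/96$. Moreover, $\kappa\sqrt a/n$ lies between $4/442$ and $4/425$ times $\kappa\Delta^{-1/3}T^{-2/3}$.

In both cases Lemma 3.2 applies and gives the assertion. □

## 4 Applications

We first specialize the two theorems to the usual choice of weights, and then consider two variants of the algorithm.

*Example 4.1* (Equal Weights) Let $u_i=1/n$, $n\ge17$ and $\gamma\ge R^2/n$, so that $\kappa\le n$. Let $\mathcal E(n,T)$ be the supremum of $\epsilon_P(\beta^t)$ over all data sets of norm at most $R$ and all iterates of the standard run that are preceded by at least $T$ free steps. Theorems 2.1 and 2.2 give
$$c_0\,\kappa\,n^{-1/4}T^{-1/2}\le\mathcal E(n,T)\le3\kappa\,n^{-1/4}T^{-1/2},\qquad T\ge n^{3/2}.$$
Since $\mathcal E$ is nonincreasing in $T$, they also give
$$c_0\,\frac\kappa n\le\mathcal E(n,T)\le(4+\ln n)\,\frac\kappa n,\qquad n\le T\le n^{3/2}.$$
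Between $T=n$ and $T=n^{3/2}$, the dual guarantee improves by the factor $\sqrt n$, while the worst primal error improves by at most a factor $O(\ln n)$. We have not determined the logarithmic factor in this range.

*Example 4.2* (Second Order Selection) The rule of Fan et al. [7], on which LIBSVM is based, chooses $i$ as above. It then chooses $j\in I_-$ with $G_j<G_i$ so as to maximize $(G_i-G_j)^2/\|z_i-z_j\|^2$.

In every step considered in Lemma 3.2, the second point of the maximal violating pair maximizes the numerator. It shares its vector $o_i$ with the first point and lies within distance $\sqrt8$ of it, before scaling. Every other candidate has a different such vector and lies at distance at least $\sqrt{18}$. So the second order rule selects the same pairs, provided that it takes the first maximizer $i$. Theorem 2.2 therefore holds for this rule as well. We do not claim Theorem 2.1 for it.

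*Example 4.3* (Damped Steps) Given $T\ge1$, put $p:=\max\{1,\ln T\}$ and $\delta:=4\kappa/T$. Keep the maximal violating pair, but use the step length $v/((p+1)\kappa)$, clipped when feasibility requires it. By (3), every step gains at least $m\omega$ with $\omega=pv/(p+1)$, and an unclipped step gains at least $v^2/(4p\kappa)$. The proof of Lemma 2.1, with $p\kappa$ in place of $\kappa$, shows that (1) holds after $\lceil pT\rceil$ unclipped steps.

Now take
$$M(r)=\frac\delta2\Big(\frac\delta r\Big)^p+\frac{r^2}{\kappa p(p+2)} .$$
By (8), $\Phi_{\beta^s}\le M$. The conditions (7) hold because
$$M'(\omega)+\frac{M(\omega)}{v-\omega}=\frac v{(p+1)\kappa}\ge m,\qquad m(v-\omega)\le\frac{v^2}{\kappa(p+1)^2}.$$
Since $\kappa M(3\delta)\le\delta^2/8+3\delta^2$, Lemma 2.3 and (6) give
$$\epsilon_P(\beta^t)\le16\kappa/T\qquad\text{for all } t\ge s.$$
Thus, at the price of a factor $\ln T$ in the number of unclipped steps, every later iterate has a primal guarantee of the same order as its dual guarantee.
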